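# On the Convergence Rate of Primal-Dual Interior Point Algorithms: A Short Proof of the Zhang–Tapia–Dennis Theorems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang, Tapia and Dennis proved Q-superlinear convergence of the duality gap for a class of primal-dual linear programming algorithms under four assumptions: the iterates converge to a strictly complementary solution, the fraction of the step to the boundary tends to one, the centering parameter tends to zero, and a centrality ratio stays bounded. We prove this theorem in a few lines by examining only the variable that blocks the step and its complementary partner. No bound on the search direction is needed, and either one of the last two assumptions may be deleted. For iterates converging to a strictly complementary solution, the same observation gives their formula for the $Q_1$-factor without its nondegeneracy assumption. It also gives their Q-quadratic convergence theorem, under their assumptions of nondegeneracy, strict complementarity and sufficiently fast parameter updates, without the convergence theory of Newton's method.

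**Keywords:** Linear programming, Primal-dual interior point algorithms, Blocking variable, Q-superlinear and Q-quadratic convergence.

## 1 Introduction

Let $A\in\mathbf R^{m\times n}$ have rank $m<n$. We study the linear program

$$\text{minimize } c^Tx\quad\text{subject to}\quad Ax=b,\ \ x\ge0, \tag{1.1}$$

together with its dual

$$\text{maximize } b^T\lambda\quad\text{subject to}\quad A^T\lambda+y=c,\ \ y\ge0. \tag{1.2}$$

A pair $z=(x,y)$ is *feasible* if it satisfies these constraints for some $\lambda$, and *strictly feasible* if also $z>0$. Its duality gap is $g=x^Ty$. A *strictly complementary solution* is a feasible pair $z_*=(x_*,y_*)$ with $x_*^Ty_*=0$ and $x_*+y_*>0$. The point $x_*$ is a *nondegenerate vertex* if the columns of $A$ corresponding to its positive components form a nonsingular square matrix.

Zhang, Tapia and Dennis [12] analyzed the convergence rate of a family of algorithms that includes the method of Kojima, Mizuno and Yoshise [4]. Their principal result, Theorem 3.1, gives Q-superlinear convergence of the gap without nondegeneracy. Its proof uses a weighted norm identity and a centrality assumption to bound the scaled search directions. It then bounds the steplength from below and finds the limit of every component of the directions. Their Theorems 3.2 and 3.3 treat nondegenerate problems through an asymptotic expansion of a projection matrix. Their Theorem 4.1, on Q-quadratic convergence, combines that expansion with a perturbation analysis of Newton's method.

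Later work widened the scope of this theory. Zhang, Tapia and Potra [13] extended it to a larger class of problems. Zhang and Tapia [11] obtained rates for the gap with other hypotheses in place of nondegeneracy and convergence of the iterates, and Tapia, Zhang and Ye [8] gave conditions under which the iterates converge. El-Bakry *et al.* [1] and Yamashita and Yabe [9] treated nonlinear programs under the standard assumptions for Newton's method. For a predictor-corrector algorithm, Ye *et al.* [10] and Mehrotra [5] proved quadratic convergence of the gap without assuming nondegeneracy or convergence of the iterates. To our knowledge, these analyses all pass through an estimate of the search direction, although we have made a detailed comparison of proofs only with [12].

Our proof omits that estimate altogether. At each step some variable is multiplied by exactly $1-\tau$, where $\tau$ is the fraction of the step to the boundary. If the iterates converge to a strictly complementary solution and $\tau\to1$, the partner of this variable is multiplied by a factor tending to one. Multiplying these two factors proves the principal theorem of [12]. Adding them proves it a second time, and also leads to the other three theorems.

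Several ingredients are not new. The fact that a variable with a positive limit has vanishing relative changes is used with the linearized complementarity equation in [12], and the idea goes back to Tapia [7]. Our estimate (3.5) is a version of [12, (3.7)] that needs no nondegeneracy. Lemma 4.1 is an elementary case of Hoffman's error bound [3], proved here from a standard identity for the gap (see, for example, Güler and Ye [2]). For general results on passing from rates for the gap to rates for the iterates, see Potra [6]. None of our proofs relies on a result from these papers.

Section 2 defines the algorithm. Sections 3 and 4 treat superlinear and quadratic convergence, and Section 5 contains some final remarks. Each of our theorems contains the theorem with the same number in [12].

## 2 The Primal-Dual Algorithm

We write $[u]_i$ for the $i$-th component of $u$, $\min(u)$ and $\max(u)$ for its extreme components, and $\min(u,v)$ for the smallest component of two vectors. The vector of ones is $e$, and $X=\operatorname{diag}(x)$, $Y=\operatorname{diag}(y)$. We use the maximum norm throughout; another norm would change only the constants in the theorems.

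Let $(x,y)$ be strictly feasible, $\sigma\in[0,1)$ and $\tau\in(0,1)$. The scaled directions $p$ and $q$ are defined by

$$AXp=0,\qquad Yq\in\operatorname{range}(A^T),\qquad [p+q]_i=-1+\sigma\,\frac{g/n}{[x]_i[y]_i}\quad(1\le i\le n). \tag{2.1}$$

The first two conditions describe subspaces that are orthogonal complements for the inner product $u^TXYv$. Hence (2.1) has a unique solution, and $p^TXYq=0$. Formulas (2.15) and (2.16) of [12] write out this solution explicitly.

Some product $[x]_i[y]_i$ is at least $g/n$, so $p+q$ has a negative component. We may therefore set

$$\alpha=\frac{-\tau}{\min(p,q)}>0,\qquad x_+=X(e+\alpha p),\qquad y_+=Y(e+\alpha q). \tag{2.2}$$

The pair $z_+=(x_+,y_+)$ is strictly feasible. Expanding $g_+=x_+^Ty_+$ and using (2.1) gives

$$0<\frac{g_+}{g}=1-\alpha(1-\sigma)<1. \tag{2.3}$$

**Algorithm 1** *Start from a strictly feasible $z_0$. At iteration $k$, choose $\sigma_k\in[0,1)$ and $\tau_k\in(0,1)$, and obtain $z_{k+1}$ from $z_k$ by (2.1) and (2.2).*

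This is Algorithm 1 of [12]. Algorithm 2 of that paper is the same iteration written in terms of $\Delta x=Xp$ and $\Delta y=Yq$. When discussing a single step, we drop the index $k$ and write $+$ for $k+1$.

## 3 Superlinear Convergence

As in [12], centrality is measured by

$$\theta=\frac{g/n}{\max(XYe)}\le1\qquad\text{and}\qquad\eta=\frac{g/n}{\min(XYe)}\ge1.$$

We measure the step by

$$\varepsilon=\frac{\|z_+-z\|}{s(z)},\qquad\text{where}\quad s(z)=\min_i\max([x]_i,[y]_i).$$

The numbers $\alpha[p]_i$ and $\alpha[q]_i$ are the relative changes in $[x]_i$ and $[y]_i$. The larger of these two variables is at least $s(z)$, so

$$\min(|\alpha[p]_i|,\,|\alpha[q]_i|)\le\varepsilon\quad\text{for every } i. \tag{3.1}$$

We can now prove the main theorem. Theorem 3.1 of [12] assumes both alternatives in (iii).

**Theorem 3.1** *Let $\{z_k\}$ be generated by Algorithm 1. Assume that (i) $z_k$ converges to a strictly complementary solution $z_*$, (ii) $\tau_k\to1$, and (iii) either $\{\eta_k\}$ is bounded or $\sigma_k\to0$. Then $g_k\to0$ Q-superlinearly, that is, $g_{k+1}/g_k\to0$.*

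**Proof:** Consider any step with $\varepsilon<\tau$. By (2.2), there is an index $j$ such that one of $\alpha[p]_j$, $\alpha[q]_j$ equals $-\tau$. By (3.1), the other is at most $\varepsilon$. Therefore

$$\frac{g_+}{n\eta_+}\le[x_+]_j[y_+]_j\le(1-\tau)(1+\varepsilon)\,g
\qquad\text{and}\qquad
-\alpha\le\alpha[p+q]_j\le-\tau+\varepsilon, \tag{3.2}$$

where we used $[x]_j[y]_j\le g$ and $[p+q]_j\ge-1$. Rearranging the first chain, and substituting $\alpha\ge\tau-\varepsilon$ from the second into (2.3), we obtain

$$\text{(a)}\ \ \frac{g_+}{g}\le 2n\eta_+(1-\tau),\qquad\qquad\text{(b)}\ \ \frac{g_+}{g}\le(1-\tau)+\sigma+\varepsilon. \tag{3.3}$$

By (i), $s(z_k)\to s(z_*)>0$ and $\varepsilon_k\to0$. By (ii), then, (3.3) holds for all large $k$. The bound (a) tends to zero if $\{\eta_k\}$ is bounded, and the bound (b) tends to zero if $\sigma_k\to0$. $\square$

Either chain in (3.2) is enough by itself for the theorem as stated in [12]. The only property of the limit that we used is $x_*+y_*>0$. Note also that **(3.3b) holds at every step of Algorithm 1**, because its right-hand side is at least one when $\varepsilon\ge\tau$.

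We next determine the exact rate for arbitrary parameters. In [12], the following two theorems carry the additional assumption that $x_*$ is a nondegenerate vertex.

**Theorem 3.2** *Let $\{z_k\}$ be generated by Algorithm 1 and converge to a strictly complementary solution. Then $g_k\to0$ and*

$$Q_1:=\limsup_{k\to\infty}\frac{g_{k+1}}{g_k}=1-\liminf_{k\to\infty}\frac{\tau_k(1-\sigma_k)}{1-\sigma_k\theta_k}. \tag{3.4}$$

**Proof:** By (2.1), $\alpha(1-\sigma\theta)=-\min(\alpha p+\alpha q)$. This number is at most $\tau+\varepsilon$, because for each $i$ both $\alpha[p]_i$ and $\alpha[q]_i$ are at least $-\tau$ and one of them is at least $-\varepsilon$. It is at least $\tau-\varepsilon$, by (3.2) if $\varepsilon<\tau$ and by its positivity otherwise. Thus

$$|\alpha(1-\sigma\theta)-\tau|\le\varepsilon. \tag{3.5}$$

Multiplying by $(1-\sigma)/(1-\sigma\theta)\in(0,1]$ and using (2.3) gives

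$$\left|\,\frac{g_+}{g}-1+\frac{\tau(1-\sigma)}{1-\sigma\theta}\,\right|\le\varepsilon .$$

As before $\varepsilon_k\to0$, which proves (3.4). Finally, $g_k\to x_*^Ty_*=0$. $\square$

**Theorem 3.3** *Under the assumptions of Theorem 3.2, $g_k\to0$ Q-superlinearly if $\tau_k\to1$ and either $\sigma_k\to0$ or $\theta_k\to1$. If $\liminf\tau_k<1$, the convergence is not Q-superlinear.*

**Proof:** We have $g\le\min(XYe)+(n-1)\max(XYe)$, that is, $1/\eta\ge n-(n-1)/\theta$. Hence $\theta_k\to1$ implies $\eta_k\to1$, and Theorem 3.1 gives the first statement in both cases. For the second, (3.4) gives $Q_1\ge1-\liminf\tau_k>0$. $\square$

## 4 Quadratic Convergence

By (3.3b), the gap converges quadratically once it tends to zero and $1-\tau$, $\sigma$ and $\varepsilon$ are all $O(g)$. The first two quantities are chosen by the user. To control the third, we show that under nondegeneracy and strict complementarity the gap is a norm of the error.

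**Lemma 4.1** *Let $z_*$ be a strictly complementary solution with $x_*$ a nondegenerate vertex. There is a constant $C>0$ such that every feasible pair $z=(x,y)$ satisfies*

$$C^{-1}\|z-z_*\|\le x^Ty\le C\|z-z_*\|. \tag{4.1}$$

**Proof:** On the space $L=\ker(A)\times\operatorname{range}(A^T)$, consider the seminorm

$$N(u,v)=y_*^T|u|+x_*^T|v|,$$

with absolute values taken componentwise. Let $S$ be the support of $x_*$, so that the column submatrix $A_S$ is nonsingular and $y_*$ is positive outside $S$. Suppose that $N(u,v)=0$, and write $v=A^Tw$. Then $u$ vanishes outside $S$ and $v$ vanishes on $S$. Hence $A_Su_S=0$ and $A_S^Tw=0$, so $u=v=0$. Thus $N$ is a norm on $L$.

For feasible $z$ we have $z-z_*\in L$, and in particular $(x-x_*)^T(y-y_*)=0$. Since $z\ge0$ and $x_*,y_*$ have disjoint supports,

$$x^Ty=y_*^Tx+x_*^Ty=N(z-z_*).$$

Now (4.1) is the equivalence of norms on $L$. $\square$

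**Theorem 4.1** *Let $\{z_k\}$ be generated by Algorithm 1. Assume that (i) $z_*$ is a strictly complementary solution, (ii) $x_*$ is a nondegenerate vertex, and (iii) for some $c_1,c_2>0$ and all $k$,*

$$\sigma_k\le c_1g_k\qquad\text{and}\qquad1-\tau_k\le c_2g_k.$$

*Then there are $\gamma,\delta>0$, depending only on the linear program and on $c_1,c_2$, such that*

1. *$\|z_{k+1}-z_*\|\le\gamma\|z_k-z_*\|^2$ for every $k$, so that convergence to $z_*$, when it occurs, is Q-quadratic;*
2. *$z_k\to z_*$ if $\|z_0-z_*\|\le\delta$.*

**Proof:** Put $s_*=s(z_*)>0$ and $K=c_1+c_2+4C/s_*$. We claim that $g_{k+1}\le Kg_k^2$ for every $k$.

If $Cg_k>s_*/2$, then $Kg_k>1$ and the claim follows from $g_{k+1}<g_k$. Otherwise, (4.1) gives

$$s(z_k)\ge s_*-\|z_k-z_*\|\ge s_*/2\qquad\text{and}\qquad\|z_{k+1}-z_k\|\le C(g_{k+1}+g_k)\le2Cg_k.$$

Hence $\varepsilon_k\le4Cg_k/s_*$, and the claim follows from (3.3b) and (iii).

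The claim and (4.1) give the first statement with $\gamma=C^3K$. For the second, take $\delta=1/(2\gamma)$. By induction, the error is then at least halved at every iteration. $\square$

Theorem 4.1 of [12] also requires a fixed upper bound less than one on $\sigma_k$ and a fixed positive lower bound on $\tau_k$. Neither was needed above.

## 5 Concluding Remarks

The superlinear and quadratic theories of [12] both follow from the behavior of one complementary pair, the one that determines the steplength. The proofs use no norm identity for the directions, no limit of a projection matrix and no Taylor estimate.

The two bounds in (3.3) also explain why the principal theorem of [12] has an assumption to spare. Bound (a) uses only the steplength rule and makes no use of the equations (2.1) for the direction, so it places no condition on $\sigma_k$. Bound (b) uses the centering term in (2.1) only through its sign and the gap formula (2.3), so it places no condition on $\eta_k$.

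As in [12], the results of Section 3 assume that the iterates converge to a strictly complementary solution. We do not claim that $\tau_k\to1$ and $\sigma_k\to0$ ensure this. Conditions for convergence of the iterates and for strict complementarity of the limit are given in [8] and [2], respectively.

## References

[1] A. S. El-Bakry, R. A. Tapia, T. Tsuchiya, and Y. Zhang. On the formulation and theory of the Newton interior-point method for nonlinear programming. *J. Optim. Theory Appl.*, 89:507–541, 1996.

[2] O. Güler and Y. Ye. Convergence behavior of interior-point algorithms. *Math. Prog.*, 60:215–228, 1993.

[3] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards*, 49:263–265, 1952.

[4] M. Kojima, S. Mizuno, and A. Yoshise. A primal-dual interior point algorithm for linear programming. In N. Megiddo, editor, *Progress in Mathematical Programming: Interior-Point and Related Methods*, pages 29–47. Springer-Verlag, New York, 1989.

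[5] S. Mehrotra. Quadratic convergence in a primal-dual method. *Math. Oper. Res.*, 18:741–751, 1993.

[6] F. A. Potra. Q-superlinear convergence of the iterates in primal-dual interior-point methods. *Math. Prog.*, 91:99–115, 2001.

[7] R. A. Tapia. On the role of slack variables in quasi-Newton methods for constrained optimization. In L. C. W. Dixon and G. P. Szegö, editors, *Numerical Optimization of Dynamic Systems*, pages 235–246. North-Holland, 1980.

[8] R. A. Tapia, Y. Zhang, and Y. Ye. On the convergence of the iteration sequence in primal-dual interior-point methods. *Math. Prog.*, 68:141–154, 1995.

[9] H. Yamashita and H. Yabe. Superlinear and quadratic convergence of some primal-dual interior point methods for constrained optimization. *Math. Prog.*, 75:377–397, 1996.

[10] Y. Ye, O. Güler, R. A. Tapia, and Y. Zhang. A quadratically convergent $O(\sqrt nL)$-iteration algorithm for linear programming. *Math. Prog.*, 59:151–162, 1993.

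[11] Y. Zhang and R. A. Tapia. Superlinear and quadratic convergence of primal-dual interior-point methods for linear programming revisited. *J. Optim. Theory Appl.*, 73:229–242, 1992.

[12] Y. Zhang, R. A. Tapia, and J. E. Dennis. On the superlinear and quadratic convergence of primal-dual interior point linear programming algorithms. Technical Report TR90-6, Rice University, 1990, revised April 1991. Also *SIAM J. Optim.*, 2:304–324, 1992. Numbering refers to the report.

[13] Y. Zhang, R. A. Tapia, and F. A. Potra. On the superlinear convergence of interior-point algorithms for a general class of problems. *SIAM J. Optim.*, 3:413–422, 1993.
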